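# A Direct Proof That the Coverage Set Algorithm Is Complete and Optimal

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The coverage set algorithm of Becker, Zilberstein, Lesser and Goldman solves finite, two-agent, transition-independent decentralized MDPs whose joint rewards are attached to proper events. We give a short proof that it halts with an optimal joint policy, assuming, as they do, finite expected rewards and an exact solver for single-agent MDPs. Earlier arguments divide an upper envelope into polyhedra, or represent a polyhedron by its vertices. Ours takes a counterexample lying on as many hyperplanes as possible and moves it onto one more, a device borrowed from linear programming. The proof uses no theorem about polyhedra or convex functions, no induction on dimension and no equilibria. It allows any finite number of joint rewards, of either sign, and arbitrary ties.

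## 1. INTRODUCTION

Optimal control of a decentralized Markov decision process (DEC-MDP) is NEXP-hard already for two agents [4]. Becker, Zilberstein, Lesser and Goldman [2, 3] isolated a class with more structure, in which the agents move independently and interact only through rewards. Two rovers that earn a bonus for photographing the same rock are a typical example.

Their coverage set algorithm summarizes the second agent's behavior by a point in a cube. It solves the first agent's problem at finitely many such points, which it chooses by intersecting hyperplanes. Their main result [2, Theorem 4] is that the algorithm is complete and optimal. The difficulty is to show that these finitely many tests account for the whole cube. The original proof, given as a sketch, extends optimality from endpoints to segments and then, by induction, from corners to polyhedra. It then divides the cube into such polyhedra and concludes through Nash equilibria.

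The same difficulty arises in other fields. Cheng [6] showed that the error of a partial upper envelope is greatest at a corner (see the statement in [1]). That result underlies linear support methods for multi-objective planning [1, 10]. The dual Benson algorithm is justified through the vertex representation of a polyhedron [7, Theorem 15]. The closest recent argument is that of Nemesch, Ruzika, Thielen and Wittmann [8, Theorem 1], who write a point of the envelope as a convex combination of the vertices of a facet. For DEC-MDPs themselves, Petrik and Zilberstein [9] developed a bilinear formulation with a different choice of test points.

We prove the theorem directly from the algorithm's stopping rule. The one geometric step, moving while keeping tight constraints tight, comes from the textbook proof that linear programs have optimal basic solutions [5, Section 2.6]. The model, the algorithm and the augmented rewards are from [2]. Our contribution is to show that this single step can replace all the polyhedral reasoning.

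Section 2 defines the problem. Section 3 describes the algorithm and contains the entire proof. Section 4 gives an example involving ties and compares the proof with earlier ones. Section 5 concludes.

## 2. FORMAL PROBLEM DESCRIPTION

**DEFINITION 1.** A *transition-independent two-agent DEC-MDP* has, for each agent $i\in\{1,2\}$, a finite MDP $\langle S_i,A_i,P_i,R_i\rangle$ with a fixed initial state. The two MDPs evolve independently. A *policy* for agent $i$ is a map $S_i\to A_i$, and a *joint policy* consists of one policy for each agent.

Each agent thus has finitely many policies. We write $V(\pi)$ for the expected total local reward of a policy $\pi$ from its agent's initial state. As in [2], these values are taken to be well defined and finite.

### 2.1 Events and Joint Rewards

**DEFINITION 2.** An *event* $E$ is a set of transitions $(s,a,s')$ of one agent. It *occurs* if some step of that agent's history belongs to $E$, and $P(E\mid\pi)$ is the probability of this under $\pi$. The event is *proper* if every possible history has at most one step in $E$.

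**DEFINITION 3.** A *joint reward structure* is a list of triples $(E_k^1,E_k^2,c_k)$, $k=1,\dots,n$, where $E_k^i$ is a proper event of agent $i$ and $c_k\in\mathbb R$ is paid when both events occur. The *global value* of a joint policy $(\pi,\sigma)$ is

$$GV(\pi,\sigma)=V(\pi)+V(\sigma)+\sum_{k=1}^n c_k\,P(E_k^1\mid\pi)\,P(E_k^2\mid\sigma).$$

A joint policy is *optimal* if it maximizes $GV$.

## 3. COVERAGE SET ALGORITHM

### 3.1 Augmenting the Local MDPs

**DEFINITION 4.** For $x\in[0,1]^n$, the *augmented MDP* of agent $i$ at $x$ is its local MDP with $c_kx_k$ added to the reward of each transition in $E_k^i$, for every $k$.

Since $E_k^i$ is proper, the $k$th bonus is collected once if the event occurs and never otherwise. A policy $\pi$ of agent $i$ therefore has augmented value

$$f_\pi(x)=V(\pi)+\sum_{k=1}^n c_k\,P(E_k^i\mid\pi)\,x_k .$$

This affine function of $x$ is the *plane* of $\pi$. Let $x^\pi\in[0,1]^n$ have coordinates $P(E_k^i\mid\pi)$. Definition 3 then reads

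$$GV(\pi,\sigma)=V(\sigma)+f_\pi(x^\sigma)=V(\pi)+f_\sigma(x^\pi). \tag{1}$$

A policy is *optimal at* $x$ if it maximizes $f_\pi(x)$ among its agent's policies. The subroutine $\mathrm{SOLVE}_i(x)$ is an exact MDP solver that returns such a policy for agent $i$, breaking ties in any way.

### 3.2 Building the Coverage Set

The algorithm maintains a set $C$ of policies of agent 1. It intersects the boundaries of the cube with the planes of these policies. In the space of points $(x,t)\in\mathbb R^n\times\mathbb R$, these hyperplanes are the zero sets of the affine functions

$$x_k,\quad 1-x_k\quad(1\le k\le n),\qquad\quad t-f_\tau(x)\quad(\tau\in C).$$

We call these finitely many functions the *slacks*.

**DEFINITION 5.** A point $(x,t)$ is a *visible intersection* if all slacks are nonnegative there and it is the only common zero of the slacks that vanish there.

For nonempty $C$, INTERSECT$(C)$ returns a finite subset of $[0,1]^n$ that contains $x$ for every visible intersection $(x,t)$. This covers both versions in [2]: one keeps all intersection points over the cube, and the other discards those lying below a known plane. For empty $C$, it returns $\{0,1\}^n$.

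```
C ← ∅
repeat                                   /* one round */
    T ← INTERSECT(C)
    for each x in T
        τ ← SOLVE₁(x)
        if no policy in C has the same plane as τ, add τ to C
until the round adds nothing
for each τ in C
    σ(τ) ← SOLVE₂(x^τ)
return a pair (τ, σ(τ)), τ in C, with the largest GV
```

**Figure 1: The coverage set algorithm.** The last line follows Section 3.3 of [2], whose pseudocode misplaces the update of the best pair under an "else".

The first round always adds a policy. So if a round adds nothing, $C$ is nonempty, and at each point tested in that round some member of $C$ is optimal. We now show that the same holds at the untested points.

**THEOREM 1.** *If a round of Figure 1 adds nothing, then for every $x\in[0,1]^n$ some member of $C$ is optimal at $x$.*

**PROOF.** Suppose that some policy $\pi$ of agent 1 strictly beats every member of $C$ at a point $y\in[0,1]^n$. Call $(x,t)$ *bad* if all slacks are nonnegative there and $t<f_\pi(x)$. Then $(y,\max_{\tau\in C}f_\tau(y))$ is bad. The bad points form a bounded set, since they satisfy $x\in[0,1]^n$ and $f_\tau(x)\le t<f_\pi(x)$ for any fixed $\tau\in C$.

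Choose a bad point $p=(x,t)$ at which as many slacks as possible vanish. It is not a visible intersection. Otherwise the round would have tested $x$, and some $\tau\in C$ would satisfy $f_\pi(x)\le f_\tau(x)\le t$. So the slacks that vanish at $p$ have a second common zero, and hence vanish on a whole line through $p$.

Follow this line from $p$ in a direction in which the affine function $f_\pi(x)-t$ does not decrease. Some slack must decrease, or else the entire unbounded ray would be bad. Stop when a decreasing slack first reaches zero. The point reached is still bad. All the slacks that vanished at $p$ vanish there, being constant on the line, and so does one more. This contradicts the choice of $p$. ∎

### 3.3 Choosing the Joint Policy

**THEOREM 2** (Theorem 4 of [2]). *For every problem defined in Section 2, with an exact solver and any tie-breaking, the coverage set algorithm is complete and optimal:*

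1. *It terminates.*
2. *The final set $C$ contains an optimal policy for every point of $[0,1]^n$, and each of its members is optimal at some point.*
3. *The joint policy returned is optimal.*

**PROOF.**

*Termination.* Each round makes finitely many calls to the solver. Every round but the last adds a new policy, and there are finitely many policies. The final loop runs once for each member of $C$.

*Coverage.* Theorem 1 applies to the last round. Each member of $C$ is optimal at the point where it was found.

*Optimality.* Let $(\pi,\sigma)$ be any joint policy, and choose $\tau\in C$ optimal at $x^\sigma$. The two forms of (1) give, in turn,

$$GV(\pi,\sigma)\le GV(\tau,\sigma)\le GV(\tau,\sigma(\tau)).$$

The pair returned has global value at least $GV(\tau,\sigma(\tau))$. ∎

## 4. EXAMPLE AND COMPARISON

### 4.1 An Example with Ties

Definition 15 of [2] takes the optimal coverage set to consist of all policies that are optimal somewhere, and the proof there sets equivalent policies aside. By Theorem 2, $C$ lies within that set and represents every plane that is the sole optimal plane at some point. A plane that is optimal only in ties can be missed, as the following example shows.

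Let $n=1$ and $c_1=1$. Agent 1 acts once, choosing among three actions.

| Action | Local reward | Probability of $E_1^1$ | Plane |
|---|---|---|---|
| $a$ | $1/2$ | $0$ | $1/2$ |
| $b$ | $0$ | $1$ | $x$ |
| $m$ | $1/4$ | $1/2$ | $1/4+x/2$ |

The first round finds $a$ at $x=0$ and $b$ at $x=1$. The second also tests $x=1/2$, where all three actions tie. If the solver returns $a$, the algorithm stops without finding $m$.

Suppose also that agent 2 has a single policy $\sigma$, with $x^\sigma=1/2$. Then $(m,\sigma)$ is a Nash equilibrium that the algorithm never examines. So the assertion in the original sketch that all equilibria are examined can fail under ties. The two inequalities proving optimality in Theorem 2 do not need it.

### 4.2 Comparison with Earlier Proofs

Relative to [2], Theorem 1 replaces the segment theorem, the polyhedron theorem with its induction, and the division of the cube into polyhedra. The proposition on Nash equilibria is dropped.

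The shortest earlier route we know is the convex-combination argument, written out for parametric optimization in [8, Theorem 1]. Applied to the coverage set algorithm, it needs three facts:

- The upper envelope is covered by bounded faces, each lying in one plane.
- Each such face is the convex hull of its vertices.
- Each of these vertices is a vertex of the region above the envelope, and is the unique common point of the hyperplanes through it, so that INTERSECT finds it.

An averaging argument then transfers a counterexample to a vertex. The argument in [7] instead relies on representing an unbounded polyhedron by its vertices and recession cone.

These arguments are brief because they take the representation theorem as known, and that theorem contains the only difficult step. Its usual elementary proof moves in both directions along a line, inducts on the dimension of the faces reached, and recombines the results. Theorem 1 follows only a counterexample, so it moves once and in one direction. It also works with the intersection points that the algorithm computes, so faces, extreme points and convex combinations are never needed.

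## 5. CONCLUSION

We have proved the completeness and optimality of the coverage set algorithm under the assumptions of [2], including the tied and degenerate cases. The proof has three ingredients: the value of a policy is affine in the parameter, a counterexample can be moved until it reaches a tested point, and any joint policy can be replaced by an examined one without loss of value.
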